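\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hn}{\mathcal{H}^1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Multiple penalized principal curves in the plane]{Multiple penalized principal curves in the plane: critical density and crystallization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when minimizers of the multiple penalized principal curves functional of Kirov and Slep\v{c}ev represent data by curves and when by isolated points. The answer was known for uniform data on a segment. We find it for every compactly supported measure in the plane, in the limit of fine resolution. There is an explicit critical density. Where the data are sparser, minimizers consist asymptotically of single points arranged in a triangular lattice. Where they are denser, minimizers form equally spaced parallel lines. No other pattern occurs, even at the critical density. The proof rests on a sharp inequality which bounds the integral of any monotone function of the distance to a set by the length of the set and the number of its components. This inequality extends Fejes T\'oth's theorem on sums of moments, and Kershner's covering theorem, from finite sets to arbitrary systems of curves and networks.
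\end{abstract}

\maketitle

\textbf{Classification.} 49Q20, 49Q10, 52C15, 62G99, 65D10

\section{Introduction}

A data set can be summarized by points, as in $k$-means clustering, or by a curve, as in the principal curves of Hastie and Stuetzle \cite{HS} and their regularizations \cite{KKLZ, LS}. Kirov and Slep\v{c}ev \cite{KS} proposed a functional which leaves this choice to the data. It adds to the approximation error a cost $\lambda_1$ per unit of length and a cost $\lambda_1\lambda_2$ per additional curve, and it allows a curve to be a single point. In their computations dense parts of a point cloud are traced by curves, while background clutter is represented by isolated points. To explain this they solved the problem for uniform data on a line segment, and found a critical linear density at which the segment breaks into points.

When the data are spread over a region, the question becomes geometric. Curves can bend, spiral, surround points, or break into dashes that interlock. The two pure problems are understood in the plane. Among finite sets the triangular lattice is best, by a theorem of L.~Fejes T\'oth \cite{FT}. Among long connected sets parallel lines are asymptotically best, as Mosconi and Tilli \cite{MT} showed. Neither argument settles the mixed problem. The first needs the Voronoi cells to be convex polygons, which fails once a component has positive length. The second bounds the area of a tube, and for points it amounts to pretending that discs tile the plane.

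The first aim of this paper is an inequality which is sharp for points and curves at once. We show that if $u$ is nonincreasing and $\Gamma$ is a subset of a flat torus with length $L$ and $k$ components, then
\[ \int u(d(x,\Gamma))\,dx \le L\, \sup_{w}\int_{-w}^{w} u(|t|)\,dt + k\, \sup_H \int_H u(|x|)\,dx, \]
where $H$ ranges over regular hexagons centered at the origin (Theorem \ref{thm:ineq}). Nothing is assumed about the shape of the components. The proof divides the edges of a Delaunay triangulation into two classes. One is estimated as in a honeycomb and the other as in a tube, and the two estimates turn out to be compatible in every triangle.

The second aim is to describe the minimizers. For an arbitrary planar measure we find the limit of the minimal energy, the distribution of length and of components, and the pattern that minimizers form near a typical point (Theorem \ref{thm:main}). For squared distances the transition takes place where the density of the data crosses
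\[ \rho^* = \frac34\Big(\frac{27\sqrt3}{40}\Big)^3\frac{\lambda_1}{\lambda_2^3}\approx 1.1985\,\frac{\lambda_1}{\lambda_2^3}. \]
One might expect the points to grow gradually into dashes as the density increases, and the dashes to merge into curves. This does not happen. The pattern jumps from a lattice of points to parallel lines, and the region represented by curves is the level set $\{\rho>\rho^*\}$.

\subsection{Outline}
Section \ref{sec:bound} recalls the functional and proves the inequality. Section \ref{sec:min} applies it to minimizers, first for uniform and then for general data, and lists the resulting length scales. Section \ref{sec:disc} discusses the scope of the results and their relation to earlier work. The cases of near equality are analyzed in Appendix \ref{app}.

\section{The functional and a sharp bound}\label{sec:bound}

\subsection{Multiple penalized principal curves}
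Let $\mu$ be a finite, compactly supported measure on $\R^2$ and let $p\ge1$. A \emph{multiple curve} $\gamma=\{\gamma^i\}_{i=1}^{k(\gamma)}$ is a finite nonempty family of Lipschitz curves, each defined on an interval $[0,a_i]$. Constant curves are called \emph{singletons}. We write $\Gamma$ for the union of the ranges and $L(\gamma)$ for the total length. The functional of \cite{KS} is
\begin{equation}\label{mppc}\tag{MPPC}
E^{\lambda_1,\lambda_2}_\mu(\gamma)=\int d(x,\Gamma)^p\,d\mu(x)+\lambda_1L(\gamma)+\lambda_1\lambda_2\,(k(\gamma)-1).
\end{equation}
It has minimizers \cite[Section 2]{KS}.

The bound holds for more general sets. For a compact set $\Gamma$ let $\Hn(\Gamma)$ be its length and $k(\Gamma)$ the number of its connected components. A \emph{torus} $\T$ is the quotient of $\R^2$ by any lattice. Sets, functions and measures on $\T$ are identified with their periodic lifts. We write $D(x,R)$ for an open disc, and $u_\pm\ge0$ for the positive and negative parts of $u$.

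\subsection{The inequality}
For a continuous nonincreasing $u:[0,\infty)\to\R$ set
\[ \lambda(u)=2\int_0^\infty u_+(t)\,dt,\qquad \beta(u)=\sup_H\int_Hu(|x|)\,dx, \]
where $H$ ranges over the regular hexagons centered at the origin.

\begin{theorem}\label{thm:ineq}
Let $\Gamma$ be a nonempty compact subset of a torus $\T$, with finite length and finitely many components. Then for every continuous nonincreasing $u$,
\begin{equation}\label{ineq}
\int_\T u(d(x,\Gamma))\,dx\le\lambda(u)\,\Hn(\Gamma)+\beta(u)\,k(\Gamma).
\end{equation}
\end{theorem}

The same bound follows for $\Gamma\subset\R^2$ and the integral over a parallelogram or a centrally symmetric convex hexagon. Indeed, such a domain is a fundamental domain of a torus, and projecting to the torus does not increase distances, length or the number of components. The constant $\beta(u)$ is sharp for triangular lattices, and $\lambda(u)$ is sharp for long parallel lines. Placing large patches of the two side by side shows that \eqref{ineq} is asymptotically sharp for every ratio of $\Hn(\Gamma)$ to $k(\Gamma)$.

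\begin{example}\emph{Finite sets.}
Let $\Gamma$ consist of $k$ points, let $h$ be continuous and nondecreasing, and let $H$ have area $|\T|/k$. Take $u=\bar h-h$, where $\bar h$ is the mean of $h(|x|)$ over $\partial H$. Then $H$ attains $\beta(u)$, and \eqref{ineq} becomes $\int_\T h(d(x,\Gamma))\,dx\ge k\int_Hh(|x|)\,dx$. This is Fejes T\'oth's theorem for a torus.
\end{example}

\begin{example}\emph{Coverings.}
Suppose that every point of $\T$ is within distance $r$ of $\Gamma$. Taking $u(t)=\min\{1,1-j(t-r)\}$ and letting $j\to\infty$ gives
\[ |\T|\le 2r\,\Hn(\Gamma)+\tfrac{3\sqrt3}{2}\,r^2\,k(\Gamma). \]
For finite sets this is Kershner's bound on the density of a covering by discs \cite{Ker}.
\end{example}

We call $u$ \emph{strict} if it is strictly decreasing, $u(0)>0$, and $u(t)\to-\infty$ as $t\to\infty$. It suffices to prove the theorem for strict $u$. If $u(0)\le0$ there is nothing to prove. Otherwise $u(t)-\eta t$ is strict for $\eta>0$, its constants $\lambda$ and $\beta$ are no larger than those of $u$, and we can let $\eta\to0$. For the rest of this section $u$ is strict, $r$ is its zero, $\lambda=\lambda(u)$ and $\beta=\beta(u)$.

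\subsection{Two auxiliary functions}
Let $U(t)=\int_0^tsu(s)\,ds$ and $\bar U(t)=\int_0^tsu_+(s)\,ds$. The integral of $u(|x|)$ over the right triangle with vertices $0$, $(\tau\cos\phi,0)$ and $(\tau\cos\phi,\tau\sin\phi)$ is
\[ J(\tau,\phi)=\int_0^\phi U\Big(\frac{\tau\cos\phi}{\cos\psi}\Big)d\psi,\qquad 0\le\phi\le\frac\pi2. \]
The honeycomb estimate and the tube estimate will use, respectively,
\[ B(\tau,\phi)=\max_{0\le t\le\tau}J(t,\phi)\qquad\text{and}\qquad G(\tau,\theta)=\int_0^\theta\bar U\Big(\frac{\tau\sin\theta}{\sin\psi}\Big)d\psi,\quad 0<\theta\le\frac\pi2. \]
We extend $J$ and $B$ to odd functions of $\phi$. We also set
\[ g(a)=\int_{|x_1|\le a}u_+(|x|)\,dx=4G\big(a,\tfrac\pi2\big),\qquad c(a)=\min\{g(a),\beta\},\qquad\kappa(\tau)=\frac{g(\tau)}{2\pi}. \]
Note that $g(a)\le2a\lambda$.

Differentiating $J$ gives
\[ \partial_\tau J=\tau\sin\phi\cos\phi\;m,\qquad\partial_\phi J=U(\tau)-\tau^2\sin^2\phi\;m,\qquad m=\int_0^1u\Big(\tau\sqrt{\cos^2\phi+\zeta^2\sin^2\phi}\Big)d\zeta. \]
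The function $m(\tau,\phi)$ is strictly decreasing in $\tau$ and strictly increasing in $\phi\in[0,\frac\pi2]$. So $m(\cdot,\phi)$ has a unique zero $\tau_0(\phi)$, which is continuous and strictly increasing, with $\tau_0(0)=r$. Moreover $B(\tau,\phi)=J(\min\{\tau,\tau_0(\phi)\},\phi)$.

In particular, the hexagon $H_*$ attaining $\beta$ has circumradius $\tau_*=\tau_0(\frac\pi6)$ and inradius $a_*=\frac{\sqrt3}2\tau_*$. The mean of $u(|x|)$ over $\partial H_*$ vanishes, so $a_*<r<\tau_*$. As $H_*$ lies in a strip of width $2a_*$, we have $\beta<g(a_*)$. Hence there is a unique $t_0\in(0,a_*)$ with $g(t_0)=\beta$.

\begin{lemma}\label{lem:aux}
Let $\tau>0$ and $a>0$.
\begin{enumerate}
\item[(i)] $B(\tau,\cdot)$ is strictly concave on $[0,\frac\pi2]$ and vanishes at $0$. Also $B(\tau,\frac\pi6)\le\frac\beta{12}$, with equality if and only if $\tau\ge\tau_*$.
\item[(ii)] The function $W(\tau,\phi)=\kappa(\tau)-\partial_\phi B(\tau,\phi)$ is continuous and nonnegative on $(0,\infty)\times[-\frac\pi2,\frac\pi2]$. It is positive where $\tau\cos\phi<r$.
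\item[(iii)] $G(\tau,\cdot)$ is subadditive on $(0,\frac\pi2]$, and $G(\tau,\theta)\ge\kappa(\tau)\theta$.
\item[(iv)] Along the curve $\tau=a/\cos\phi$, $0\le\phi<\frac\pi2$, the functions
\[ B(\tau,\phi)-J(\tau,\phi)\qquad\text{and}\qquad-G(\tau,\tfrac\pi2-\phi)-J(\tau,\phi) \]
are nondecreasing in $\phi$. Their values at $\phi=0$ are $0$ and $-g(a)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\phi<\frac\pi2$ the maximum defining $B$ is attained at a single point. The envelope theorem gives
\[ \partial_\phi B=U(\min\{\tau,\tau_0(\phi)\})-\tau^2\sin^2\phi\;m_+(\tau,\phi), \]
and this extends continuously to the endpoints. Where $\tau_0(\phi)\le\tau$ the right side is $U(\tau_0(\phi))$, which decreases strictly in $\phi$ because $U$ decreases strictly on $[r,\infty)$. Where $\tau_0(\phi)>\tau$ it decreases strictly because $m$ is positive and increasing. Since $\beta=12J(\tau_*,\frac\pi6)$, this proves (i).

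We have $\partial_\phi B(\tau,0)=\bar U(\tau)$. Comparing the disc of radius $\tau$ with the strip containing it gives $\bar U(\tau)\le\kappa(\tau)$, strictly if $\tau<r$. Together with (i) this proves (ii).

For (iii) write $G(\tau,\theta)/\theta=\int_0^1\bar U(\tau\sin\theta/\sin\zeta\theta)\,d\zeta$. The ratio $\sin\theta/\sin\zeta\theta$ decreases in $\theta$, since $\theta\cot\theta$ does. Thus $G(\tau,\theta)/\theta$ is nonincreasing. It equals $\kappa(\tau)$ at $\frac\pi2$, and both claims follow.

Along the curve in (iv),
\[ B-J=\max_{0\le a'\le a}\int_0^\phi\Big[U\Big(\frac{a'}{\cos\psi}\Big)-U\Big(\frac a{\cos\psi}\Big)\Big]d\psi\ge0. \]
If this is positive at $\phi_1$, the maximizer satisfies $a'/\cos\phi_1=\tau_0(\phi_1)\ge r$. For that $a'$ the integrand is nonnegative when $\psi\ge\phi_1$. So $B-J$ is nondecreasing. Finally $G(\tau,\frac\pi2-\phi)=\int_\phi^{\pi/2}\bar U(a/\cos\psi)\,d\psi$, so the second function has derivative $(\bar U-U)(a/\cos\phi)\ge0$.
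\end{proof}

\subsection{Edges and triangles}
Let $X\subset\T$ be finite and nonempty, and fix a periodic Delaunay triangulation of $X$. We do not assume general position. Edges and triangles are counted modulo periods. Let $a_e$ be half the length of an edge $e$, and $\tau_T$ the circumradius of a triangle $T$. If $e$ is a side of $T$ and $\theta$ is the opposite angle, put $\phi(e,T)=\frac\pi2-\theta$. Then $a_e=\tau_T\cos\phi(e,T)$, and the three values of $\phi$ in a triangle sum to $\frac\pi2$. If $T$ and $T'$ meet along $e$, the Delaunay condition says that
\begin{equation}\label{del}
\phi(e,T)+\phi(e,T')\ge0.
\end{equation}
We call $e$ a \emph{Gabriel edge} if both terms are nonnegative. Every other edge is the longest side of exactly one obtuse triangle, and this is a bijection between the non-Gabriel edges and the obtuse triangles.

Each Voronoi cell is the union of the triangles that join its site to its sides. The Voronoi edge dual to $e$ joins the circumcenters of $T$ and $T'$, and its two triangles contribute $2J(\tau_T,\phi(e,T))+2J(\tau_{T'},\phi(e,T'))$. Therefore
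\begin{equation}\label{kites}
\int_\T u(d(x,X))\,dx=\sum_T\sum_{e\subset T}2J(\tau_T,\phi(e,T)).
\end{equation}

We now label the edges, by induction on their length. A Gabriel edge is \emph{open} if $a_e>t_0$. The longest side of an obtuse triangle is \emph{open} if at least one of the other two sides is open. All remaining edges are \emph{closed}. Roughly, open edges cross passages between parts of $X$, while closed edges run along $X$ or cross dead ends. Every open edge has $a_e>t_0$, so $c(\tau_T)=\beta$ whenever $T$ has an open side.

For $\tau=\tau_T$ and $\phi=\phi(e,T)$ define
\[ \Psi(e,T)=\pm\begin{cases}2B(\tau,|\phi|)-\beta/2&\text{if $e$ is open},\\-2G(\tau,\frac\pi2-|\phi|)&\text{if $e$ is closed},\end{cases} \]
with the plus sign if $\phi\ge0$ and the minus sign if $\phi<0$.

\begin{lemma}\label{lem:edge}
For every edge $e$,
\[ \sum_{T\supset e}\big[2J(\tau_T,\phi(e,T))-\Psi(e,T)\big]\le\begin{cases}c(a_e)&\text{if $e$ is a Gabriel edge},\\0&\text{otherwise}.\end{cases} \]
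\end{lemma}

\begin{proof}
We use Lemma \ref{lem:aux}(iv) with $a=a_e$. For a Gabriel edge, each of the two terms is at most $\beta/2$ if $e$ is open, and at most $g(a_e)/2$ if $e$ is closed. In both cases this is $c(a_e)/2$. Otherwise the two angles satisfy $\phi\ge-\phi'>0$ by \eqref{del}. The sum is then the value of a nonincreasing function at $\phi$ minus its value at $-\phi'$.
\end{proof}

Define the \emph{slack} of a triangle by
\[ \sigma(T)=-\sum_{e\subset T}\Psi(e,T)-\begin{cases}0&\text{if $T$ is obtuse},\\c(\tau_T)&\text{otherwise}.\end{cases} \]
A triangle with three open sides is called a \emph{junction}.

\begin{lemma}\label{lem:tri}
Every triangle has $\sigma(T)\ge0$. Moreover, let $\tau=\tau_T$, let $\theta_i$ be the angle opposite to side $i$, and let $\phi_i=\frac\pi2-\theta_i$.
\begin{enumerate}
\item[(i)] If exactly one side is open, then $\sigma(T)\ge\frac12(g(\tau)-\beta)$.
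\item[(ii)] If sides $2$ and $3$ are open and side $1$ is closed, then $\sigma(T)\ge2\int_{-\phi_2}^{\phi_3}W(\tau,\psi)\,d\psi$. The interval of integration has length $\theta_1$.
\item[(iii)] If $T_n$ are junctions and $\sigma(T_n)\to0$, then their angles tend to $\frac\pi3$ and $\liminf\tau_{T_n}\ge\tau_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the argument $\tau$ and use Lemma \ref{lem:aux} throughout.

Suppose that no side is open. If $\theta_3$ is obtuse, then $\sigma=2G(\theta_1)+2G(\theta_2)-2G(\theta_1+\theta_2)\ge0$. If $T$ is not obtuse, then $\sigma=2\sum G(\theta_i)-c(\tau)\ge2\pi\kappa-g(\tau)=0$.

Suppose that only side $3$ is open. By the labeling rule $T$ is not obtuse. Since $B(\phi_3)\le\kappa\phi_3$ and $\theta_1+\theta_2-\phi_3=\frac\pi2$,
\[ \sigma=2G(\theta_1)+2G(\theta_2)-2B(\phi_3)-\tfrac\beta2\ge\pi\kappa-\tfrac\beta2=\tfrac12(g(\tau)-\beta)\ge0. \]

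Suppose that only side $1$ is closed. By the labeling rule $\theta_1\le\frac\pi2$. Whether or not $T$ is obtuse, the multiples of $\beta$ cancel. Since $B$ is odd and $\theta_1=\phi_2+\phi_3$,
\[ \sigma=2G(\theta_1)-2B(\phi_2)-2B(\phi_3)\ge2\int_{-\phi_2}^{\phi_3}W(\psi)\,d\psi\ge0. \]

Finally, a junction has $\sigma=\frac\beta2-2\sum B(\phi_i)$, again whether or not it is obtuse. If it is not obtuse, concavity gives $\sum B(\phi_i)\le3B(\frac\pi6)\le\frac\beta4$. Equality holds only if $T$ is equilateral and $\tau\ge\tau_*$. If $\phi_3<0$, subadditivity of $B$ on $[0,\frac\pi2]$ gives $B(\phi_2)+B(\phi_3)\le B(\theta_1)$, and so
\[ \sum B(\phi_i)\le B(\phi_1)+B(\theta_1)\le2B(\tfrac\pi4)<3B(\tfrac\pi6). \]
Claim (iii) follows by compactness, because $\tau>t_0$ and $B$ does not depend on $\tau$ once $\tau\ge\tau_0(\frac\pi2)$.
\end{proof}

\subsection{Proof of the inequality}
For $t\ge0$ let
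\[ \chi(t)=\#\{\text{Gabriel edges with }a_e>t\}-\#\{\text{non-obtuse triangles with }\tau_T>t\}. \]
By \eqref{kites} and Lemma \ref{lem:edge},
\begin{equation}\label{key}
\int_\T u(d(x,X))\,dx+\sum_T\sigma(T)\le\sum_{e\text{ Gabriel}}c(a_e)-\sum_{T\text{ non-obtuse}}c(\tau_T)=\int_0^\infty\chi\,dc.
\end{equation}

\begin{lemma}\label{lem:euler}
Let $F$ be a forest with vertex set $X$, straight edges and $k$ trees. Then for every $t\ge0$,
\[ \chi(t)\le k+\#\{\text{edges of $F$ longer than }2t\}. \]
\end{lemma}

\begin{proof}
Let $\mathcal A_t$ consist of $X$, the Gabriel edges with $a_e\le t$, the triangles with $\tau_T\le t$, and the longest sides of those of them which are obtuse. This is a subcomplex of the triangulation. Indeed, if a side of $T$ is the longest side of an obtuse neighbor $T'$, then $\tau_{T'}\le\tau_T$ by \eqref{del}.

The torus has Euler characteristic zero, and obtuse triangles cancel against non-Gabriel edges. So $\mathcal A_t$ has Euler characteristic $\chi(t)$. Either $\mathcal A_t=\T$ and $\chi(t)=0$, or its second Betti number vanishes. In both cases $\chi(t)$ is at most the number of its components.

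It remains to show that points $x,y\in X$ with $|x-y|\le2t$ lie in the same component. We use induction on $|x-y|$, which takes finitely many values. If the closed disc with diameter $xy$ contains a third point of $X$, that point is closer to both $x$ and $y$ than they are to each other. If it does not, then $xy$ is a Gabriel edge and belongs to $\mathcal A_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Fix $\delta>0$. A continuum of finite length is arcwise connected \cite[Chapter 3]{Fal}. In each component of $\Gamma$ take a finite $\delta$-net and join its points one at a time by arcs, stopping each arc when it first meets the earlier ones. Then inscribe fine polygons in these trees. This gives a finite set $X$ which is $\delta$-dense in $\Gamma$, and a forest $F$ on $X$ with $k(\Gamma)$ trees, edges shorter than $\delta$, and length at most $\Hn(\Gamma)$. By \eqref{key} and Lemmas \ref{lem:tri} and \ref{lem:euler},
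\[ \int_\T u(d(x,X))\,dx\le\beta k(\Gamma)+\sum_{e\in F}c(|e|/2)\le\beta k(\Gamma)+\lambda\Hn(\Gamma). \]
Now let $\delta\to0$.
\end{proof}

\section{Relation between the minimizers and the density of the data}\label{sec:min}

\subsection{Uniform data}
To compare patterns we use the metric
\[ \dd(K,K')=\sup_{x\in\R^2}e^{-|x|}\,\big|\min\{1,d(x,K)\}-\min\{1,d(x,K')\}\big| \]
on the closed subsets of $\R^2$. It describes local Hausdorff convergence and makes this space compact. Given a strict $u$, let $\mathcal L$ be the family of triangular lattices with spacing $2a_*$, in all positions and orientations. Let $\mathcal S$ be the family of sets congruent to $\R\times2r\mathbb Z$. Let $\Delta(\Gamma)\ge0$ be the difference between the two sides of \eqref{ineq}.

\begin{theorem}\label{thm:rigid}
Let $u$ be strict, and let $\Gamma_n\subset\T_n$ be sets as in Theorem \ref{thm:ineq} with $\Delta(\Gamma_n)=o(|\T_n|)$. Then
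\[ \frac1{|\T_n|}\int_{\T_n}\dd(\Gamma_n-x,\;\mathcal L\cup\mathcal S)\,dx\longrightarrow0. \]
If also $\Hn(\Gamma_n)=o(|\T_n|)$, then $\mathcal L\cup\mathcal S$ can be replaced by $\mathcal L$. If instead $k(\Gamma_n)=o(|\T_n|)$, it can be replaced by $\mathcal S$.
\end{theorem}

The proof is in Appendix \ref{app}. Lines on a torus have $\Delta=\beta k>0$. So, applied to a constant sequence, the theorem shows that for strict $u$ equality holds in \eqref{ineq} only for the lattices in $\mathcal L$.

\begin{example}\emph{Prescribed length and number of components.}
Suppose $\Gamma\subset\T$ has length $\ell$ and $n$ components per unit area. With $u(t)=r^2-t^2$, inequality \eqref{ineq} reads
\begin{equation}\label{quad}
\frac1{|\T|}\int_\T d(x,\Gamma)^2\,dx\ge r^2-\frac43\,\ell r^3-\frac{9\sqrt3}{10}\,nr^4.
\end{equation}
The best $r$ solves $2\ell r+\frac{9\sqrt3}5nr^2=1$. On large square tori the bound is asymptotically attained by filling a fraction $2\ell r$ of the area with lines and the rest with the lattice. By Theorem \ref{thm:rigid}, every asymptotically optimal configuration looks like one of these two patterns near most points. In particular, it is not optimal to share the length evenly among the components.
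\end{example}

\subsection{General data}
Points and curves compete when $\lambda_1/\lambda_2^{p+1}$ is comparable to the density of the data. We therefore fix $\Lambda>0$, set
\[ \lambda_1=\Lambda\eps^{p+1},\qquad\lambda_2=\eps, \]
and let $\eps\to0$. Up to a factor and an additive constant, \eqref{mppc} is
\[ E_\eps(\gamma)=\eps^{-p}\int d(x,\Gamma)^p\,d\mu+\Lambda\eps L(\gamma)+\Lambda\eps^2k(\gamma). \]
Let $c_p$ be the integral of $|x|^p$ over the centered regular hexagon of unit area, so that $c_2=5/(18\sqrt3)$. For data of constant density $\rho>0$, the best triangular lattice and the best family of parallel lines have energies per unit area
\[ f_0(\rho)=\min_{A>0}\Big(c_p\rho A^{p/2}+\frac\Lambda A\Big)=\frac{p+2}p\,\frac\Lambda{A(\rho)},\qquad f_1(\rho)=\min_{w>0}\Big(\frac{\rho w^p}{p+1}+\frac\Lambda{2w}\Big)=\frac{p+1}p\,\frac\Lambda{2w(\rho)}. \]
Here the optimal area per point and half-spacing of the lines, with $\eps$ as the unit of length, are
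\[ A(\rho)=\Big(\frac{2\Lambda}{pc_p\rho}\Big)^{\frac2{p+2}},\qquad w(\rho)=\Big(\frac{(p+1)\Lambda}{2p\rho}\Big)^{\frac1{p+1}}. \]
Let $f=\min\{f_0,f_1\}$ and $f(0)=0$. The ratio $f_0/f_1$ is a constant times a positive power of $\rho$. It equals $1$ at
\begin{equation}\label{crit}
\rho^*=\frac{p+1}{2p}\,\frac\Lambda{w_*^{p+1}},\qquad\text{where}\quad w_*=\frac{2(p+2)}{p+1}\Big(\frac{(p+2)c_p}2\Big)^{2/p}.
\end{equation}
For $0<\rho<\rho^*$ let $\mathcal P(\rho)$ be the family of triangular lattices with area $A(\rho)$ per point. For $\rho>\rho^*$ let it be the family of sets congruent to $\R\times2w(\rho)\mathbb Z$. For $\rho=\rho^*$ let it be the union of the two.

\begin{theorem}\label{thm:main}
Let $\mu$ be a finite, compactly supported measure on $\R^2$, and let $\rho$ be the density of its absolutely continuous part. Then
\[ \lim_{\eps\to0}\min E_\eps=\int f(\rho(x))\,dx. \]
Let $\gamma_\eps$ be minimizers, or any multiple curves for which $E_\eps(\gamma_\eps)$ tends to this limit.
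\begin{enumerate}
\item[(i)] The ranges $\Gamma_\eps$ crystallize:
\[ \int_{\{\rho>0\}}\dd\Big(\frac{\Gamma_\eps-x}\eps,\;\mathcal P(\rho(x))\Big)dx\longrightarrow0. \]
\item[(ii)] Suppose that $\{\rho=\rho^*\}$ has zero area. Let $\ell_\eps$ be $\eps$ times the arc-length measure of $\gamma_\eps$, and let $n_\eps=\eps^2\sum_i\delta_{\gamma^i_\eps(0)}$. Then, against bounded continuous functions,
\[ \ell_\eps\rightharpoonup\frac{\mathbf 1_{\{\rho>\rho^*\}}}{2w(\rho)}\,dx,\qquad n_\eps\rightharpoonup\frac{\mathbf 1_{\{0<\rho<\rho^*\}}}{A(\rho)}\,dx. \]
\item[(iii)] If in addition the $\gamma_\eps$ are minimizers, then all but $o(\eps^{-2})$ of their curves are singletons.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Constant density.} For a number $\rho>0$ let $u_\rho(t)=f(\rho)-\rho t^p$. The definitions of $f_1$ and $f_0$ give $\lambda(u_\rho)\le\Lambda$ and $\beta(u_\rho)\le\Lambda$. The first is an equality exactly when $\rho\ge\rho^*$, and then $r=w(\rho)$. The second is an equality exactly when $\rho\le\rho^*$, and then $|H_*|=A(\rho)$. For $\Gamma\subset\T$ let
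\[ \mathcal E_\rho(\Gamma)=\frac1{|\T|}\Big(\rho\int_\T d(x,\Gamma)^p\,dx+\Lambda\Hn(\Gamma)+\Lambda k(\Gamma)\Big). \]
Then
\begin{equation}\label{split}
|\T|\,\big(\mathcal E_\rho(\Gamma)-f(\rho)\big)=\Delta(\Gamma)+(\Lambda-\lambda(u_\rho))\Hn(\Gamma)+(\Lambda-\beta(u_\rho))k(\Gamma),
\end{equation}
and the three terms on the right are nonnegative. Thus $\mathcal E_\rho\ge f(\rho)$. If $\mathcal E_\rho(\Gamma_n)\to f(\rho)$, the conclusion of Theorem \ref{thm:rigid} holds with the family $\mathcal P(\rho)$.

\emph{Lower bound.} Divide a square containing the support of $\mu$ in its interior into half-open squares $Q$ of side $\eps R$. Let $\rho_Q$ be the mean of $\rho$ over $Q$. We let $R=R_\eps\to\infty$ so slowly that $\eps R\to0$ and $R^p\sum_Q\int_Q|\rho-\rho_Q|\,dx\to0$.

Given $\gamma$, regard $\Gamma_Q=\eps^{-1}((\Gamma\cap Q)\cup\partial Q)$ as a subset of the square torus of side $R$. For $x\in Q$ the distance from $x/\eps$ to $\Gamma_Q$ is at most $\min\{R,d(x,\Gamma)/\eps\}$. Also, $k(\Gamma_Q)$ exceeds the number of curves contained in the interior of $Q$ by at most one. The added boundaries have total cost $O(1/R)$. Hence, uniformly in $\gamma$,
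\begin{equation}\label{lower}
E_\eps(\gamma)\ge\sum_Q|Q|\,\mathcal E_{\rho_Q}(\Gamma_Q)-o(1)\ge\sum_Q|Q|f(\rho_Q)-o(1)=\int f(\rho)\,dx-o(1).
\end{equation}

\emph{Upper bound.} Let $\bar\rho_Q=\mu(Q)/|Q|$. If $\bar\rho_Q>0$, choose $K\in\mathcal P(\bar\rho_Q)$, horizontal if it consists of lines, and translate it uniformly at random over a period. Take the set $\eps K\cap Q$ together with the curve $\partial Q$. In the case of lines, join consecutive segments along $\partial Q$ into a single curve. Every point of $Q$ is at least as close to the resulting set as to $\eps K$. So the expected contribution of $Q$ to $E_\eps$ is at most $|Q|(f(\bar\rho_Q)+O(1/R))$.

The step functions $\bar\rho_Q$ are bounded in $L^1$ and converge to $\rho$ almost everywhere. Since $f(\rho)\le C\rho^{1/(p+1)}$, we get $\sum_Q|Q|f(\bar\rho_Q)\to\int f(\rho)\,dx$. This identifies the limit of the minima.

\emph{Proof of (i).} For $\gamma=\gamma_\eps$, \eqref{lower} gives $\sum_Q|Q|(\mathcal E_{\rho_Q}(\Gamma_Q)-f(\rho_Q))\to0$, and the terms are nonnegative. So any sequence $\eps\to0$ has a subsequence along which, for almost every $x$ with $\rho(x)>0$, the square $Q$ containing $x$ satisfies $\rho_Q\to\rho(x)$ and $\mathcal E_{\rho(x)}(\Gamma_Q)\to f(\rho(x))$. The sets $\eps\Gamma_Q$ and $\Gamma_\eps$ agree inside $Q$, and $R\to\infty$. By the first step,
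\[ \frac1{|Q|}\int_Q\dd\Big(\frac{\Gamma_\eps-y}\eps,\;\mathcal P(\rho(x))\Big)dy\to0. \]
Almost every $x$ is a Lebesgue point of $\rho$, and a density point of whichever of the sets $\{\rho=0\}$, $\{0<\rho<\rho^*\}$, $\{\rho=\rho^*\}$, $\{\rho>\rho^*\}$ contains it. Hence the mean over $Q$ of the integrand in (i), extended by zero, tends to zero for almost every $x$. Integrating in $x$ gives (i) by dominated convergence.

\emph{Proof of (ii).} Let $\varphi$ and $\psi$ be bounded and continuous, and let $|t|$ be small. The proof of \eqref{lower} applies equally when length costs $\Lambda(1+t\varphi)$ and components cost $\Lambda(1+t\psi)$, with each cost replaced by its infimum on $Q$. It gives
\[ \liminf_{\eps\to0}\Big[E_\eps(\gamma_\eps)+t\Lambda\Big(\int\varphi\,d\ell_\eps+\int\psi\,dn_\eps\Big)\Big]\ge\int_{\{\rho>0\}}\min\Big\{(1+t\psi)^{\frac p{p+2}}f_0(\rho),\,(1+t\varphi)^{\frac p{p+1}}f_1(\rho)\Big\}dx. \]
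Subtract $\int f(\rho)\,dx$, divide by $t$, and let $t\to0$ from both sides. Since $f_0(\rho)\ne f_1(\rho)$ almost everywhere on $\{\rho>0\}$, the right side is differentiable at $t=0$. Its derivative is $\Lambda\int_{\{\rho>\rho^*\}}\varphi/(2w)\,dx+\Lambda\int_{\{0<\rho<\rho^*\}}\psi/A\,dx$, which proves (ii).

\emph{Proof of (iii).} Along a subsequence of any given sequence, almost every $x$ with $0<\rho(x)<\rho^*$ has two properties. The integrand in (i) tends to zero at $x$, and the measures $\eps^{-2}\mu(x+\eps\,\cdot)$ converge to $\rho(x)\,dy$ in total variation on bounded sets. Fix such an $x$ and $M>0$. We claim that for small $\eps$ every curve meeting $D(x,\eps M)$ is a singleton.

Suppose not, and rescale by $1/\eps$ about $x$. After bounded translations and along a subsequence, the configurations converge to a lattice in $\mathcal P(\rho(x))$, and one of the curves passes through $0$ and has length $l_\eps>0$. Its range $C_\eps$ is connected, so it shrinks to $0$. Replace this curve by the singleton $0$, which saves $\Lambda l_\eps$.

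Only data within distance $o(1)$ of the Voronoi hexagon $H$ of $0$ can be affected. There $0\le|y|^p-d(y,C_\eps)^p\le Cl_\eps$. So the approximation error grows by at most
\[ \rho(x)\int_H\big(|y|^p-d(y,C_\eps)^p\big)dy+o(l_\eps)=\int_Hu(d(y,C_\eps))\,dy-\beta(u)+o(l_\eps),\qquad u=u_{\rho(x)}. \]
By Theorem \ref{thm:ineq} on the hexagon $H$, this is at most $(\lambda(u)+o(1))l_\eps$. Since $\lambda(u)<\Lambda$, we have contradicted minimality.

Thus for small $\eps$ the disc $D(x,\eps M)$ contains at least $\pi M^2/A(\rho(x))-C(x)M$ singletons. Divide by $\pi M^2$, integrate in $x$, and apply Fatou's lemma as $\eps\to0$ and then as $M\to\infty$. The number of singletons is therefore at least $\eps^{-2}\big(\int_{\{0<\rho<\rho^*\}}A(\rho)^{-1}dx-o(1)\big)$. By (ii), this equals $k(\gamma_\eps)-o(\eps^{-2})$.
\end{proof}

\begin{example}\emph{Point clouds.}
Let $\mu_\eps$ be discrete measures whose $p$-Wasserstein distance to $\mu$ is $o(\eps)$, for instance empirical measures of sufficiently large samples. The norms of $d(\cdot,\Gamma)$ in $L^p(\mu_\eps)$ and $L^p(\mu)$ differ by $o(\eps)$, uniformly in $\Gamma$. So minimizers for $\mu_\eps$ are asymptotically minimizing for $\mu$, and conclusions (i) and (ii) apply to them.
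\end{example}

\begin{example}\emph{Structure in background clutter.}
Suppose the density is at least $\rho_1$ on a set $S$ and at most $\rho_0<\rho_1$ elsewhere. If $\rho_0<\rho^*<\rho_1$, the limiting length measure has positive density on $S$ and vanishes outside it, and the clutter is represented by singletons. The set $S$ need only be measurable. Such a separation was observed numerically in \cite{KS}, for a noisy grid in $\R^3$.
\end{example}

\subsection{Summary of thresholds and length scales}
For $p=2$, in the original variables, the optimal patterns are described by the following quantities.
\begin{itemize}
\item \emph{Critical density.} By \eqref{crit}, $\rho^*\approx1.1985\,\lambda_1/\lambda_2^3$. One can therefore select the parameters by choosing the resolution $\lambda_2$ and the density below which data should count as background.
\item \emph{Spacing of curves.} It equals $2(3\lambda_1/(4\rho))^{1/3}$, and is at most $\frac{80}{27\sqrt3}\lambda_2\approx1.71\lambda_2$.
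\item \emph{Spacing of points.} The area per point is $(\lambda_1\lambda_2/(c_2\rho))^{1/2}$. Neighboring points are more than $1.62\lambda_2$ apart.
\item \emph{Linear density.} The mass projected onto the lines, per unit length, is at least $\frac{6561}{3200}\lambda_1/\lambda_2^2\approx2.05\,\lambda_1/\lambda_2^2$. This exceeds the threshold $\frac{16}9\lambda_1/\lambda_2^2$ found in \cite{KS} for data on a segment.
\end{itemize}

\section{Discussion and Conclusions}\label{sec:disc}

We have determined the phase diagram of \eqref{mppc} in the plane. There are two phases, separated by the density \eqref{crit}, and the transition between them is discontinuous. Since Theorems \ref{thm:ineq} and \ref{thm:rigid} hold for arbitrary components, allowing the curves to branch would not lower the limiting energy.

Inequality \eqref{ineq} holds at every scale, but Theorem \ref{thm:main} is asymptotic and gives no rate. It does not describe filaments thinner than the resolution, which contribute to the energy at lower order. The arguments are also two-dimensional. For squared distances in $\R^3$, the case of points alone is the subject of Gersho's conjecture; see \cite{BC}.

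\subsection{Relation to other work}
For finite sets, Theorem \ref{thm:ineq} is due to L.~Fejes T\'oth \cite{FT}. Its usual proofs, such as Gruber's \cite{Gr1}, combine a convexity property of the moments of regular polygons with Euler's formula. Lemma \ref{lem:aux}(i) is a version of that property with a constraint on the circumradius. Stability for finite sets was proved by G.~Fejes T\'oth \cite{GFT} and Gruber \cite{Gr2}. Bourne, Peletier and Theil \cite{BPT} and Bourne and Cristoferi \cite{BC} extended optimality and stability to point sets with penalties on the masses of the cells. Asymptotics for points and nonuniform data are part of quantization theory \cite{GL}.

For connected sets, the average-distance problem was introduced by Buttazzo, Oudet and Stepanov \cite{BOS}, and its asymptotics are due to Mosconi and Tilli \cite{MT}. The device of adding a grid, used in the proof of Theorem \ref{thm:main}, comes from that line of work. The planar lower bound there rests on the tube inequality, which goes back to Hotelling \cite{Hot}; see also Tilli \cite{Til}. That inequality yields \eqref{ineq} with $\int_{\R^2}u_+(|x|)\,dx$ in place of $\beta(u)$, and so \eqref{quad} with $\frac\pi2$ in place of $\frac{9\sqrt3}{10}$. For $p=2$ this already shows that lines are optimal when $\rho\ge1.03\rho^*$. However, it is never sharp when components have positive density, so it cannot identify the minimizers at any subcritical density. Carlsson and Jia \cite{CJ} found honeycombs and spirals in limiting regimes of a different problem, in which all facilities must be joined by a backbone network.

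Other recent work on principal curves and average-distance minimizers concerns their regularity and topology \cite{DF1, LS, OKK}, or consistency when the data concentrate on a curve \cite{DF2, WAKKS}. These works consider a single curve or a connected set. To my knowledge, the only previous exact result on the transition in \eqref{mppc} is the one-dimensional computation in \cite{KS}.

Several of the tools are standard. The signed decomposition \eqref{kites} is used, for squared distances, by Edelsbrunner, Glazyrin, Musin and Nikitenko \cite{EGMN}. The complex $\mathcal A_t$ is the alpha complex \cite{EKS}, and pairing obtuse triangles with their longest sides is part of its Morse theory \cite{BE}. In the appendix, \eqref{hunter} is the count behind Hunter's bound for a union \cite{Hun}, and averaging over translations follows Sandier and Serfaty \cite{SS}. The new ingredients of the inequality are the labeling of edges and the compatible pair of functions $B$ and $G$.

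\appendix
\section{Analysis of nearly optimal configurations}\label{app}

Here we prove Theorem \ref{thm:rigid}. We show that a junction with little slack around it forces a whole lattice. We then show that these lattices account for all of the loss in the tube inequality, which forces parallel lines elsewhere.

Let $V_n=|\T_n|$. As in the proof of Theorem \ref{thm:ineq}, replace $\Gamma_n$ by a finite set $X_n$ and a forest $F_n$ with $k_n=k(\Gamma_n)$ trees, length $L_n\le\Hn(\Gamma_n)$ and edges shorter than $\delta_n$. Write $d_n=d(\cdot,X_n)$. If $\delta_n\to0$ fast enough, then
\[ \Delta_n(u):=\lambda(u)L_n+\beta(u)k_n-\int_{\T_n}u(d_n)\,dx=o(V_n), \]
and it suffices to prove the theorem for $X_n$. Since $u\le u(0)$, both $L_n$ and $k_n$ are $O(V_n)$. Let $z_T$ be the circumcenter of $T$, and define the periodic measure
\[ \sigma_n=(u(\tau_*)-u(d_n))_+\,dx+\sum_T\sigma(T)\,\delta_{z_T}. \]

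\begin{lemma}\label{lem:count}
We have $\sigma_n(\T_n)=o(V_n)$, and there are at least $2k_n-o(V_n)$ junctions.
\end{lemma}

\begin{proof}
Write $u=u_1+u_2+u_3$, where $u_1=(u-u(a_*))_+$ and $u_3=-(u(\tau_*)-u)_+$. All three parts are nonincreasing, and $\lambda(u)=\sum\lambda(u_i)$. Also $\beta(u_i)=\int_{H_*}u_i(|x|)\,dx$. This is clear for $u_1$ and $u_3$. For $u_2$ it holds because the mean of $u_2(|x|)$ over $\partial H$ is nonincreasing in the size of $H$ and vanishes for $H_*$. Hence $\Delta_n(u)=\sum\Delta_n(u_i)$. Each term is nonnegative, by Theorem \ref{thm:ineq} applied to the forest, so each is $o(V_n)$.

The mass of the first part of $\sigma_n$ is $\Delta_n(u_3)$. The mass of the second is at most $\Delta_n(u)$, by \eqref{key} and Lemma \ref{lem:euler}. This proves the first claim.

Apply \eqref{key} to $u_1(t)-\eta t$ and let $\eta\to0$. This gives $\int u_1(d_n)\,dx\le\int\chi\,dg_1$, where $g_1(a)=\int_{|x_1|\le a}u_1(|x|)\,dx$ is strictly increasing on $[0,a_*]$ and bounded by $\beta(u_1)$. Thus
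\[ \int_0^{a_*}\big(k_n+\#\{e\in F_n:|e|>2t\}-\chi(t)\big)\,dg_1(t)\le\Delta_n(u_1)=o(V_n). \]
The integrand is nonnegative by Lemma \ref{lem:euler}. So $\chi(t)\ge k_n-o(V_n)$ for some $t=t_n\in(t_0,a_*)$.

Label the edges again, with $t$ in place of $t_0$. An edge which is now open was open before, and has $a_e>t$. Count the pairs $(e,T)$ with $e$ open, with weight $1$ if $\phi(e,T)\ge0$ and $-1$ otherwise. Summing by edges gives twice the number of Gabriel edges with $a_e>t$. Now sum by triangles. An obtuse triangle contributes $1$ if all its sides are open, and $0$ otherwise. A non-obtuse triangle contributes nothing unless $\tau_T>t$, and then contributes at most $2$, or $3$ if all its sides are open. Hence $2\chi(t)$ is at most the number of junctions.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $T_n$ be junctions with circumcenters $z_n$, and suppose that $\sigma_n(D(z_n,R))\to0$ for every $R$. Then along a subsequence $X_n-z_n$ converges to a lattice in $\mathcal L$, and $T_n-z_n$ converges to one of its triangles.
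\end{lemma}

\begin{proof}
Take $z_n=0$. Since $d_n$ is $1$-Lipschitz, the hypothesis gives $d_n\le\tau_*+o(1)$ on bounded sets. On the segment from a vertex of a triangle to its circumcenter, $d_n$ equals the distance to that vertex. So triangles with a vertex in a given bounded set have circumradius at most $\tau_*+o(1)$, and their total slack tends to zero. By Lemma \ref{lem:tri}(iii), any limit of junctions among them is equilateral with side $2a_*$. In particular, we may assume that $T_n$ converges to such a triangle $T$.

Leave $T_n$ through a side $e_0$, which converges to a side $e$ of $T$. As long as the triangle just entered has exactly two open sides, leave it through the other one. On the torus this walk cannot revisit a triangle with two open sides. So it crosses edges $e_0,\dots,e_N$ and then enters a triangle $T_n'$ with one or three open sides.

The edge $e_j$ arises from $e_{j-1}$ by moving its left or its right endpoint along the closed side of the triangle $T^j$ between them. This side has length at most $4\tau_*\theta_j$, where $\theta_j\le\frac\pi2$ is the opposite angle, provided that $\tau_{T^j}\le2\tau_*$. Fix $\eta>0$ with $a_*+2\eta<r$, and suppose that the endpoints of $e_{j-1}$ are within $\eta$ of those of $e$. Then $t_0\le\tau_{T^j}\le2\tau_*$ for large $n$, and $\tau\cos\psi\le a_*+\eta$ at one end of the interval in Lemma \ref{lem:tri}(ii). So $\tau\cos\psi\le a_*+2\eta$ on a subinterval of length $\min\{\theta_j,\eta/(2\tau_*)\}$. There $W$ is bounded below by a positive constant, by Lemma \ref{lem:aux}(ii). Hence the endpoint moves by at most $C\sigma(T^j)$.

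The total slack near $e$ tends to zero. By induction on $j$, the endpoints move by $o(1)$ in total. So $e_N\to e$, and $T_n'$ lies on the side of $e_N$ facing away from $T$. If $T_n'$ had only one open side, Lemma \ref{lem:tri}(i) would give $\sigma(T_n')\ge\frac12(g(a_*)-\beta)-o(1)$, which is impossible for large $n$. Therefore $T_n'$ is a junction, and it converges to the reflection of $T$ in $e$.

Repeating the argument, every triangle of the regular tiling generated by $T$ is a limit of Delaunay triangles. So any limit of $X_n$ contains the vertices of the tiling and avoids its open circumdiscs. These discs cover all other points of the plane.
\end{proof}

Let $\mathcal G_n$ be the family of junctions with $\sigma_n(D(z_T,R_n))\le1/R_n$, where $R_n\to\infty$ slowly. By Lemma \ref{lem:tri}(iii) there is $\sigma_0>0$ such that every junction with $\sigma(T)<\sigma_0$ contains $D(z_T,t_0/4)$. The circumcenters of these junctions are uniformly separated, so the sum of $\sigma_n(D(z_T,R_n))$ over them is at most $CR_n^2\sigma_n(\T_n)$. There are at most $\sigma_n(\T_n)/\sigma_0$ other junctions. By Lemma \ref{lem:count}, if $R_n$ grows slowly enough, then
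\begin{equation}\label{good}
\#\mathcal G_n\ge2k_n-o(V_n).
\end{equation}

Next we measure the loss in the tube inequality. Let $N_n(y,s)$ be the number of trees in the subforest of the lift of $F_n$ induced by $X_n\cap D(y,s)$. It is the number of vertices minus the number of edges, so
\begin{equation}\label{hunter}
\int_{\T_n}N_n(y,s)\,dy=\pi s^2k_n+\sum_{xx'\in F_n}|D(x,s)\setminus D(x',s)|\le\pi s^2k_n+2sL_n.
\end{equation}
Let $\nu$ be the measure $-du$ on $(0,r)$, so that $u_+(t)=\nu(\{s>t\})$. Define
\[ \Theta_n(y)=\int N_n(y,s)\,d\nu(s)-u(d_n(y))=u_-(d_n(y))+\int(N_n(y,s)-1)_+\,d\nu(s)\ge0. \]
With $\omega=\int_{\R^2}u_+(|x|)\,dx$, inequality \eqref{hunter} gives
\begin{equation}\label{total}
\int_{\T_n}\Theta_n\,dy\le(\omega-\beta)k_n+o(V_n).
\end{equation}

Take any $T_n\in\mathcal G_n$, and let $K$ and $T$ be the limits given by Lemma \ref{lem:lattice}. The edges of $F_n$ are short, so in the translated coordinates $\liminf N_n(y,s)\ge\#(K\cap D(y,s))$. By Fatou's lemma,
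\[ \liminf\int_{T_n}\Theta_n\,dy\ge\int_T\Big(\sum_{x\in K}u_+(|y-x|)-u(d(y,K))\Big)dy=\frac{\omega-\beta}2. \]
As the $T_n$ were arbitrary, this holds uniformly over $\mathcal G_n$. Let $Y_n$ be the union of the triangles in $\mathcal G_n$. By \eqref{good} and \eqref{total},
\begin{equation}\label{rest}
\int_{\T_n\setminus Y_n}\Theta_n\,dy=o(V_n).
\end{equation}

Let $\mathcal Z$ be the family of closed sets $K$ such that $d(\cdot,K)\le r$ everywhere, and every $z$ with $d(z,K)<r$ has a unique nearest point in $K$.

\begin{lemma}\label{lem:reach}
If $X_n-x_n\to K$ and $\int_{D(x_n,R)\setminus Y_n}\Theta_n\,dy\to0$ for every $R$, then $K\in\mathcal L\cup\mathcal Z$. If moreover $d(x_n,Y_n)\to\infty$, then $K\in\mathcal Z$.
\end{lemma}

\begin{proof}
If $d(x_n,Y_n)$ has a bounded subsequence, then $K\in\mathcal L$ by Lemma \ref{lem:lattice}. Otherwise take $x_n=0$, so that $\Theta_n\to0$ in $L^1_{\rm loc}$. The term $u_-(d_n)$ shows that $d(\cdot,K)\le r$.

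Suppose that $z$ has two nearest points $q\ne q'$, at distance $t<r$. Move $z$ slightly in both directions along the bisector of $qq'$. This gives two closed discs of radius less than $r$, whose boundaries pass through $q$ and $q'$. Their intersection lies in $D(z,t)\cup\{q,q'\}$, so it meets $K$ only in $q$ and $q'$. Let $D_+$ and $D_-$ be slightly larger concentric discs, still of radius less than $r$. Then for large $n$ the set $X_n\cap D_+\cap D_-$ lies within $|q-q'|/3$ of $\{q,q'\}$.

Choose $q_n\to q$ and $q_n'\to q'$ in $X_n$. For each sign there is a fixed nonempty open set of pairs $(y,s)$ with $q_n,q_n'\in D(y,s)\subset D_\pm$ for large $n$. The measure $\nu$ charges every subinterval of $(0,r)$, and $\Theta_n\to0$. So for large $n$ one of these pairs has $N_n(y,s)=1$. Thus the forest joins $q_n$ to $q_n'$ inside $D_+$, and also inside $D_-$. Paths in a forest are unique, so this path lies in $D_+\cap D_-$. That is impossible when its edges are shorter than $|q-q'|/3$.
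\end{proof}

We use the following facts from Federer \cite[Theorem 4.8]{Fed}. Suppose nearest points in $K$ are unique on the open set $\{d(\cdot,K)<r\}$. Then the nearest point map is continuous there. Moreover, if $0<d(z,K)<r$ and $q$ is nearest to $z$, then $q$ remains nearest along the ray from $q$ through $z$, up to distance $r$.

For $K\in\mathcal Z$, call $z$ a \emph{center} if $|d(y,K)-d(z,K)|=r$ for all $y$ on some half circle of radius $r$ about $z$.

\begin{lemma}\label{lem:lines}
A set $K\in\mathcal Z$ with empty interior has at most two centers. If it has none, then $K\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $d=d(\cdot,K)$ and $K'=\{d=r\}$. A \emph{spoke} is a segment of length $r$ from $K$ to $K'$. Each point with $0<d<r$ lies on exactly one spoke. Such points are dense, so every point lies on a spoke. It follows that $d(\cdot,K')=r-d$, and that $K$ and $K'$ play symmetric roles.

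For $z\in K\cup K'$ let $S(z)$ be the closed set of directions of the spokes at $z$. We claim that every arc in its complement has length $\pi$. By symmetry take $z\in K'$. Let $v\ne0$, $\eta>0$, and let $\xi\in K$ be nearest to $z+\eta v$. From $|\xi-z-\eta v|\le r\le|\xi-z|$ we get
\begin{equation}\label{dir}
(\xi-z)\cdot v>0.
\end{equation}
As $\eta\to0$, all limits of $\xi$ lie in $z+rS(z)$. So every closed half circle meets $S(z)$, and no complementary arc is longer than $\pi$.

Suppose one is shorter, with endpoints $v_1$ and $v_2$. Let $v$ run along the chord from $v_1$ to $v_2$. For small $\eta$ we have $d(z+\eta v)<r$ throughout, so $\xi$ moves continuously from $z+rv_1$ to $z+rv_2$. At some moment $\xi-z$ is a multiple of $v_1+v_2$, and by \eqref{dir} it is a positive multiple. Letting $\eta\to0$ puts the midpoint of the arc in $S(z)$. This contradiction proves the claim. Hence either $S(z)$ is a pair of opposite directions, or $z$ is a center.

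Let $z$ be a center, and let $\Pi_z$ be the open half plane spanned by its half circle. If an open circular arc lies in $K$ or in $K'$, the spokes at its points are normal to it. By the claim they leave in both normal directions. Induction now shows that the half circles about $z$ in $\Pi_z$ of radii $r,2r,\dots$ lie alternately in $K$ and $K'$. So every ray from $z$ into $\Pi_z$ is a union of spokes. Since spokes do not cross, distinct centers have disjoint half planes. There can be at most two of these.

If there is no center, every spoke extends to a line made of spokes. These lines cover the plane and are pairwise disjoint, so they are parallel. The gradient of $d$ is almost everywhere parallel to them. So $d$ depends on one coordinate only, and it is a sawtooth of period $2r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $P_n$ be the law of $X_n-x$ for $x$ uniform in $\T_n$. Let $P$ be any weak limit of a subsequence. It is translation invariant. It suffices to show that $P$ is concentrated on $\mathcal L\cup\mathcal S$, on $\mathcal L$, or on $\mathcal S$, as appropriate.

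By \eqref{rest} and Markov's inequality, there are $R_n'\to\infty$ such that $\int_{D(x,R_n')\setminus Y_n}\Theta_n\,dy\le1/R_n'$ for all $x$ outside a set of measure $o(V_n)$. Every $K$ in the support of $P$ is a limit of sets $X_n-x_n$ with such points $x_n$. By Lemma \ref{lem:reach}, the support lies in $\mathcal L\cup\mathcal Z$. By \eqref{hunter},
\begin{equation}\label{thin}
P\big(d(0,K)<s\big)\le\liminf\frac{2sL_n+\pi s^2k_n}{V_n}.
\end{equation}
So $P(0\in K)=0$, and by invariance $K$ almost surely has empty interior.

For each square of the unit grid, consider the event that $K\notin\mathcal L$ and $K$ has a center in that square. These events are Borel and have equal probabilities. By Lemma \ref{lem:lines}, at most eight of them occur together, almost surely. So each has probability zero, and $P(\mathcal L\cup\mathcal S)=1$.

If $L_n=o(V_n)$, then \eqref{thin} gives $P(\mathcal S)\,s/r\le Cs^2$ for small $s$, so $P(\mathcal S)=0$. If $k_n=o(V_n)$, then by \eqref{total} we may take $Y_n=\emptyset$ in \eqref{rest}. The support of $P$ then lies in $\mathcal Z$, which is disjoint from $\mathcal L$ because $\tau_*>r$. So $P(\mathcal S)=1$.
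\end{proof}

\end{document}
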